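\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\DeclareMathOperator{\opt}{opt}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\title{The $(r,p)$-Centroid Problem on Trees Is Polynomial for $r\le 2$ and NP-Hard for $r\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study the $(r,p)$-centroid problem (Hakimi, 1983) on trees with
  integer node weights and edge lengths. A leader opens $p$
  facilities, a follower answers with $r$ facilities, and every node is
  served by the closer competitor, with ties going to the leader. The
  leader wants to minimize the weight lost to the follower. When $p$ is
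  part of the input, polynomial algorithms for trees have been known
  only for $r=1$, and NP-hardness only for unbounded $r$. We determine
  the complexity for every fixed $r$: the problem is polynomial for
  $r=2$ and NP-hard, with weights encoded in binary, for each $r\ge3$.
  For $r=1$ we give a near-linear algorithm. It takes time
  $O(n\log n\log w(T))$ on a tree with $n$ nodes and total weight
  $w(T)$, which improves the bounds of Spoerhase (2010) by a factor of
  at least $n$. If $r$ is part of the input the problem is strongly
  NP-hard, but a leader with $r-1$ extra facilities can match the
  optimum within the same near-linear time. All results hold both for
  facilities at nodes and for facilities anywhere on the edges.
\end{abstract}

\section{Problem Definitions and Related Work}

Let $T=(V,E)$ be a tree with $n$ nodes, positive integer edge lengths
and non-negative integer node weights $w(u)$ of total weight
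$w(T)\ge2$. We regard the edges as line segments, so that $T$ is also a
set of points with a distance function $d$. In the \emph{discrete}
variant of our problems only the nodes are \emph{admissible} locations.
In the \emph{absolute} variant all points are admissible. A
\emph{placement} is a finite set of admissible points.

Suppose that the leader has chosen the placement $X$. A placement $Y$
of the follower \emph{captures} a node $u$ if $d(u,Y)<d(u,X)$, where
$d(u,\emptyset)=\infty$. Let $w_r(X)$ be the largest weight that a
placement of at most $r$ points can capture. Finding such a placement
is the \emph{$(r,X)$-medianoid problem}. The leader's task is the
\emph{$(r,p)$-centroid problem}~\cite{hakimi}: given $r,p\ge1$, find a
placement attaining
\[
  \opt(r,p):=\min\{\,w_r(X)\mid |X|\le p\,\}.
\]
Unless we distinguish them, all statements refer to both variants.
Running times count arithmetic operations and comparisons. All numbers
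that occur have polynomial bit length.

\subsection{Related Work and Previous Results}

The follower's problem on trees is well understood. It is a maximum
coverage location problem and thus polynomial for arbitrary
$r$~\cite{mzh,tamir}. For $r=1$, Spoerhase~\cite{spoerhase} solves it
in time $O(n\log n)$ by means of his algorithm for the indirect
covering subtree problem.

The leader's problem is $\Sigma_2^{\mathrm p}$-complete on general
graphs~\cite{nsw}. Spoerhase and Wirth~\cite{sw} show that the absolute
variant is NP-hard on paths, and that the discrete variant is
polynomial on paths and NP-hard on spiders. Their reductions use an
unbounded number $r$ of follower facilities. They also give the first
polynomial algorithms for $r=1$ on trees. With the subroutine
of~\cite{spoerhase} these take time $O(n^2\log n\log w(T))$ in the
discrete and $O(n^2\log n\log w(T)\log D)$ in the absolute variant,
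where $D$ is the largest edge length. Lazar and Tamir~\cite{lt} provide
strongly polynomial algorithms on trees for $r=1$ and for every
fixed~$p$.

The absolute variant on a path is also known as the one-round discrete
Voronoi game on a line. It is polynomial for unit weights~\cite{bkm},
and Maharaj~\cite{maharaj} solves the case $r=1$ in time $O(n\log n)$.
For trees, to our knowledge, no subquadratic algorithm was known for
$r=1$ and arbitrary $p$, and the complexity was open for every fixed
$r\ge2$.

\subsection{Contribution and Outline of this Paper}

We classify the $(r,p)$-centroid problem on trees according to the
number of follower facilities. The results are the same for both
variants, and $p$ is always part of the input.
\begin{center}
\begin{tabular}{lll}
  \hline
  $r=1$ & time $O(n\log n\log w(T))$ & Theorem~\ref{thm:one}\\
  $r=2$ & polynomial time & Theorem~\ref{thm:two}\\
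  every fixed $r\ge3$ & NP-hard (weights in binary) & Theorem~\ref{thm:three}\\
  $r$ part of the input & strongly NP-hard & Corollary~\ref{cor:strong}\\
  \hline
\end{tabular}
\end{center}

The boundary between two and three has the following cause. Suppose
that the leader rearranges the facilities in a subtree so that one of
them occupies its top node. Against two follower facilities it
essentially suffices that the best \emph{single} opportunity inside the
subtree does not improve. This exchange is strong enough to determine
how an optimal leader divides the facilities among the branches of the
tree. With three facilities the follower can use two opportunities
inside the subtree and a third outside. The exchange then fails, and
the leader faces many independent binary choices.

Our algorithm for $r=1$ keeps the outer scheme of Spoerhase and
Wirth~\cite{sw}, a binary search whose test pushes facilities greedily
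towards the root. The gain comes from carrying out the whole test in
one pass, without solving a medianoid problem at each step. We turn the
test into a covering problem of the kind treated by Kariv and
Hakimi~\cite{kh}, with radii that are discovered during the pass. To
compute the radii we store step functions in mergeable search trees, a
technique that Shah and Farach-Colton~\cite{sf} used for other location
problems on trees.

Section~\ref{sec:threats} restates the leader's task as a hitting
problem. Sections~\ref{sec:one} and~\ref{sec:two} contain the
algorithms, and Section~\ref{sec:three} the hardness proof.
Section~\ref{sec:many} draws consequences for unbounded $r$.

\section{The Leader's Task as a Hitting Problem}\label{sec:threats}

A \emph{threat} is a pair $(y,U)$ of an admissible point $y$ and a
non-empty set $U\subseteq V$. Its \emph{weight} is $w(U)$, and it is
\emph{$t$-heavy} if $w(U)>t$. Its \emph{region} is
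\[
  \bigcup_{u\in U}\{\,x\in T\mid d(u,x)\le d(u,y)\,\}.
\]
The region is connected and contains $y$ and $U$. When we say that a
threat lies inside a set, or is disjoint from it, we mean its region. A
placement $X$ \emph{hits} the threat if it meets the region, and
\emph{misses} it otherwise.

Clearly $X$ misses $(y,U)$ if and only if $y$ captures all of $U$.
Hence $w_r(X)$ is the largest weight of a union of the node sets of at
most $r$ threats missed by $X$. In particular, for $t\ge0$ we have
$w_1(X)\le t$ if and only if $X$ hits all $t$-heavy threats.

The classical equality of the packing and the hitting number for
subtrees of a tree relates arbitrary $r$ to the case $r=1$.

\begin{lemma}\label{lem:extra}
  For every placement $X$ there is a set $C$ of at most $r-1$ nodes
  such that $w_1(X\cup C)\le w_r(X)/r$.
\end{lemma}
\begin{proof}
  For each threat $(y,U)$ that is missed by $X$ and has weight greater
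  than $w_r(X)/r$, take the subtree spanned by $U$. It lies in the
  region of the threat. No $r$ of these finitely many subtrees are
  pairwise disjoint, since otherwise the follower could capture more
  than $w_r(X)$. Root $T$ anywhere. Repeatedly select a subtree whose
  top node is deepest, put this node into $C$, and discard all subtrees
  containing it. The selected subtrees are pairwise disjoint, so
  $|C|\le r-1$.
\end{proof}

We use the following notation when $T$ is rooted at a node $c$. The
father of a node $v\neq c$ is $f(v)$, and $[v,f(v))$ is the edge
between them without the point $f(v)$. For an admissible point $x$, the
set $T_x$ consists of $x$ and all points below it, and
$T_x^\circ:=T_x\setminus\{x\}$. The connected components of $T_x^\circ$
are the \emph{branches at $x$}. The branch at $f(v)$ containing $v$ is
denoted by $B_v$. As regions are connected, a threat that avoids $x$
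either lies inside a branch at $x$ or is disjoint from $T_x$. We use
this fact throughout.

\section{A Near-Linear Algorithm for $r=1$}\label{sec:one}

Fix a root $c$ and an integer $t\ge0$. We construct a \emph{greedy
placement} $G_t\subseteq T_c^\circ$ by visiting the nodes bottom-up.

When we visit $v$, the set $X_v:=G_t\cap T_v^\circ$ is already known.
Put $\lambda_v:=d(v,X_v)$. For $y\in T_v$ let $\gamma_v(y)$ be the
weight of the nodes of $T_v$ that $y$ captures against $X_v$. We define
the \emph{radius} and the \emph{deadline} of $v$ by
\begin{align*}
  \varrho(v)&:=\inf\{\,d(v,y)\mid y\in T_v\text{ admissible},\
     d(v,y)<\lambda_v,\ \gamma_v(y)>t\,\},\\
  \mu_v&:=\min\{\,\varrho(m)-d(m,v)\mid m\in V\cap T_v,\
     d(m,X_v)>\varrho(m)\,\},
\end{align*}
where the empty set yields $\infty$. If $v\ne c$ and
$\mu_v<d(v,f(v))$, we add one point of $[v,f(v))$ to $G_t$. In the
absolute variant it is the point at distance $\mu_v$ from $v$. In the
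discrete variant it is $v$.

The deadlines are easy to maintain. A point placed in this way lies
within distance $\varrho(m)$ of every node $m$ in the definition of
$\mu_v$. So let $\mu'$ be the minimum of $\varrho(v)$ and the values
$\mu_u-d(u,v)$ for those sons $u$ of $v$ for which no point was placed
on $[u,v)$. A node $m$ that has no point within its radius in its own
branch at $v$ has one in $X_v$ exactly if
$d(m,v)+\lambda_v\le\varrho(m)$. Hence $\mu_v=\mu'$ if
$\mu'<\lambda_v$, and $\mu_v=\infty$ otherwise. In particular
$\mu_v\ge0$, so the construction is well defined.

\begin{lemma}\label{lem:deadline}
  Let $v\ne c$ be a node, let $z\neq v$ be an admissible point of the
  edge from $v$ to $f(v)$, and let $B$ be the branch at $z$ containing
  $v$. Then $X_v$ hits all $t$-heavy threats inside $B$ if and only if
  $d(v,z)\le\mu_v$. Moreover, $G_t$ hits all $t$-heavy threats if and
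  only if $\mu_c=\infty$.
\end{lemma}
\begin{proof}
  Put $X:=X_v\cup\{z\}$. For the second statement put $v:=c$, $X:=G_t$
  and $B:=T$. In both cases we have to show that $X$ misses a $t$-heavy
  threat inside $B$ if and only if $d(m,X)>\varrho(m)$ for some node
  $m\in T_v$.

  Given such a node, there is an admissible $y\in T_m$ with
  $d(m,y)<d(m,X)$ and $\gamma_m(y)>t$. Let $U$ be the set of nodes
  counted by $\gamma_m(y)$. For $u\in U$ and $x\in X\setminus X_m$ we
  have
  \[
    d(u,x)=d(u,m)+d(m,x)>d(u,m)+d(m,y)\ge d(u,y).
  \]
  So $X$ misses $(y,U)$. Since $y\in B$, this threat lies inside $B$.

  Conversely, suppose that $X$ misses a $t$-heavy threat $(y,U)$ inside
  $B$. The set of points $q$ with $d(q,y)<d(q,X)$ contains, with each
  $q$, the path from $q$ to $y$. It is therefore connected and
  contained in $B$. Let $m$ be its highest node. Then
  $U\subseteq T_m$, and $y$ lies in $T_m$ or on the edge above $m$. In
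  the latter case replace $y$ by $m$, which is closer to all of $U$.
  Now $\gamma_m(y)>t$ and $d(m,y)<d(m,X)\le\lambda_m$, so
  $\varrho(m)<d(m,X)$.
\end{proof}

\begin{lemma}\label{lem:greedy}
  For every branch $B$, the set $G_t\cap B$ is a smallest placement
  hitting all $t$-heavy threats inside $B$. A smallest placement $X$
  with $w_1(X)\le t$ is given by $G_t$ if $\mu_c=\infty$, and by
  $G_t\cup\{c\}$ otherwise.
\end{lemma}
\begin{proof}
  We first show by induction on $v$ that $G_t$ hits all $t$-heavy
  threats inside $B$, where $v$, $z$ and $B$ are as in
  Lemma~\ref{lem:deadline}. If $G_t$ has no point on $[v,z)$, then
  $d(v,z)\le\mu_v$ and that lemma applies. Otherwise let $x$ be this
  point. A threat inside $B$ contains a node, so it contains $x$ or
  lies inside a branch at $x$. In the latter case we use the induction
  hypothesis if $x=v$, and Lemma~\ref{lem:deadline} if $x\ne v$.

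  Now let $B$ be a branch or all of $T$, and let $H$ be a placement
  hitting all $t$-heavy threats inside $B$. We go through the points
  $x\in G_t\cap B$ bottom-up and replace $H\cap T_x$ by $G_t\cap T_x$.
  By the first paragraph $H$ keeps its hitting property.

  We claim that $H$ does not grow. Let $x\in[v,f(v))$. Choose an
  admissible point $z$ above $x$ on this edge such that the open
  segment $(x,z)$ lies in $B$ and avoids $H$. (In the discrete variant
  $z=f(v)$.) Then $d(v,z)>\mu_v$, so $X_v$ misses a $t$-heavy threat
  inside $T_x\cup(x,z)$. For $x'\in X_v$ this threat cannot lie inside
  $T_{x'}^\circ$, so it is disjoint from $T_{x'}$. Thus $H$ has a point
  in $T_x$ outside all these sets $T_{x'}$. As $H$ already contains
  $X_v$, we get $|H\cap T_x|\ge|X_v|+1=|G_t\cap T_x|$.

  In the end $H$ contains $G_t\cap B$, which proves the first
  statement. If $B=T$ and $\mu_c<\infty$, then $H$ needs a further
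  point by Lemma~\ref{lem:deadline}, and $c$ suffices.
\end{proof}

It remains to compute the radii quickly. We assemble $T_v$ from
\emph{parts} with top node $v$. The elementary parts are $\{v\}$, whose
only \emph{customer} is $v$, and $B_u\cup\{v\}$ for each son $u$, whose
customers are the nodes of $T_u$. Larger parts arise by merging two
parts at a time.

For a part $P$ let $X_P:=X_v\cap P$ and $\lambda_P:=d(v,X_P)>0$. Let
$\gamma_P(y)$ be the weight of the customers of $P$ that $y$ captures
against $X_P$. We maintain $\lambda_P$ and the two functions
\begin{align*}
  A_P(\delta)&:=w(\{\,u\text{ customer of }P\mid
      d(u,v)+\delta<d(u,X_P)\,\}) &&(\delta\ge0),\\
  F_P(\delta)&:=\max\{\,\gamma_P(y)\mid y\in P\text{ admissible},\
      d(v,y)<\min(\delta,\lambda_P)\,\} &&(\delta>0).
\end{align*}
They describe a follower facility outside and inside $P$, respectively.
They are represented by lists $\cA_P$ and $\cF_P$ of pairs, each
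consisting of a key and a value, such that
\[
  A_P(\delta)=\sum_{(\sigma,a)\in\cA_P,\ \sigma>\delta}a
  \qquad\text{and}\qquad
  F_P(\delta)=\max_{(h,g)\in\cF_P,\ h<\delta}g .
\]
The keys of $\cA_P$ are positive and may be infinite. For $P=T_v$, the
radius $\varrho(v)$ is the smallest key in $\cF_P$ whose value exceeds
$t$, or $\infty$ if there is none. For the part $\{v\}$ the two lists
consist of $(\infty,w(v))$ and of $(0,w(v))$, respectively.

Consider the step from $T_u$ to the part $P=B_u\cup\{v\}$, and let
$\ell:=d(u,v)$. If a point $x$ was placed on $[u,v)$, then
$\lambda_P=d(x,v)$, the list $\cA_P$ is empty, and $\cF_P$ consists of
$(0,0)$. Otherwise $\lambda_P=\lambda_u+\ell$, and we update the lists
$\cA$ and $\cF$ of $T_u$ as follows. Here $A:=A_{T_u}$.
\begin{enumerate}
\item Increase all keys of $\cF$ by $\ell$ and insert $(0,A(\ell))$.
\item In the absolute variant, for each key $\sigma\le\ell$ of $\cA$,
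  insert $(\ell-\sigma,g)$ into $\cF$, where $g$ is the total value of
  the pairs of $\cA$ with key at least $\sigma$.
\item Delete the pairs of $\cA$ with key at most $\ell$, and decrease
  the other keys by $\ell$.
\end{enumerate}
To verify this, note that the point of the edge at distance $\eta$ from
$u$ captures weight $A(\eta)$ in $T_u$, and that $A$ changes only at
the keys of $\cA$. The pair inserted in Step~1 represents $v$. Those of
Step~2 represent the points with $\eta$ slightly less than $\sigma$.
Any other point of the edge can be moved up to one of these positions
without loss.

Next consider the merge of $P_1$ and $P_2$ into $P$. We abbreviate the
index $P_i$ by $i$. We have $\lambda_P=\min(\lambda_1,\lambda_2)$. The
function $A_P$ equals $A_1+A_2$ below $\lambda_P$ and vanishes from
there on. So we unite $\cA_1$ and $\cA_2$ and combine all pairs with
key at least $\lambda_P$ into one pair with key $\lambda_P$, adding
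their values.

A point $y\in P_1$ with $d(v,y)<\lambda_P$ is closer to every customer
of $P_1$ than $X_2$ is, and closer to every customer of $P_2$ than
$X_1$ is. Hence
\[
  \gamma_P(y)=\gamma_1(y)+A_2(d(v,y)).
\]
Accordingly, $\cF_P$ receives the pair $(h,g+A_2(h))$ for each
$(h,g)\in\cF_1$ with $h<\lambda_P$, and symmetrically for $\cF_2$. No
point $y$ as above is underestimated, because $\cF_1$ has a pair with
$h\le d(v,y)$ and $g\ge\gamma_1(y)$, and $A_2$ is non-increasing. Nor
is any new value too large. Indeed, for $\delta>h$ sufficiently close
to $h$ we have $A_2(\delta)=A_2(h)$, and there is an admissible
$y\in P_1$ with $d(v,y)<\delta$ and $\gamma_1(y)\ge g$.

We store each list in the leaves of a $(2,3)$-tree sorted by key, with
a common offset for all keys. For $\cA$, an inner node holds the sum of
the values below it. For $\cF$, it holds their maximum and a pending
increment. A single insertion, deletion or query then takes time
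$O(\log n)$. A part with $m$ customers has lists of length $O(m)$, and
only $O(n)$ pairs are ever created. So these single operations cost
$O(n\log n)$ in total.

Now let $P_1$ and $P_2$ have $m_1\le m_2$ customers. We read off the
lists of $P_1$ in sorted order and perform three sorted batches of
$O(m_1)$ operations on the trees of $P_2$. First we evaluate $A_2$ at
the keys of $\cF_1$. Then, for each $(\sigma,a)\in\cA_1$, we add $a$ to
all values of $\cF_2$ with key less than $\sigma$. Finally we insert
the pairs coming from $P_1$. Each batch is handled in one traversal of
the union of its search paths, where insertions are followed by
splitting overfull nodes level by level (compare~\cite{bt}). This union
has $O(\min(m_1,m_2/2^i))$ nodes of height $i$. The time is therefore
of order
\[
  m_1\log\frac{m_1+m_2}{m_1}\le
  (m_1+m_2)\log(m_1+m_2)-m_1\log m_1-m_2\log m_2 ,
\]
which telescopes to $O(n\log n)$ over all merges.

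Thus $G_t$ can be computed in time $O(n\log n)$. By
Lemma~\ref{lem:greedy} this decides whether $\opt(1,p)\le t$ and, if
so, yields a suitable placement. A binary search over
$t\in\{0,\dots,w(T)\}$ completes the algorithm.

\begin{theorem}\label{thm:one}
  On trees with integer weights, a discrete or absolute
  $(1,p)$-centroid can be found in time $O(n\log n\log w(T))$.\qed
\end{theorem}

\section{A Polynomial Algorithm for $r=2$}\label{sec:two}

Since $w_2(X)\le2w_1(X)$, a $(1,p)$-centroid is optimal unless
$\opt(2,p)<2\opt(1,p)$. In that case the leader does better by
conceding much in one zone of the tree and little in all others. We
guess a node $c$ of this zone and make it the root. The difficulty is
that there are exponentially many ways to distribute the facilities
around the zone. We shall see that one distribution per root suffices.

For an admissible point $x$ put $N_t(x):=|G_t\cap T_x^\circ|$. By
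Lemma~\ref{lem:greedy} this is the size of a smallest placement hitting
all $t$-heavy threats inside $T_x^\circ$. Hence $N_t(x)$, and likewise
$|G_t\cap B|$ for every branch $B$, is non-increasing in $t$ and
vanishes for $t=w(T)$.

We assign \emph{quotas} to the nodes top-down, starting with $k(c):=p$.
Given $k(v)$, let $s(v)$ be the smallest integer $s\ge0$ with
$N_s(v)\le k(v)$, and put
\[
  k(u):=|G_{s(v)}\cap B_u|\qquad\text{for every son $u$ of $v$.}
\]
The quotas of the sons sum to at most $k(v)$. Moreover,
\begin{equation}\label{eq:quota}
  N_t(v)\ge k(v)\quad\text{implies}\quad
  |G_t\cap B_u|\ge k(u)\text{ for every son $u$ of $v$.}
\end{equation}
For $t\le s(v)$ this is monotonicity. For $t>s(v)$ we have
$|G_t\cap B_u|\le k(u)$ for all sons, and a strict inequality would
give $N_t(v)<k(v)$.

Call an integer $t\ge0$ \emph{valid} if $N_t(c)\ge p$. The valid
integers form a possibly empty initial interval of
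$\{0,\dots,w(T)\}$. For valid $t$ let $S(t)$ be the node set of the
largest subtree that contains $c$ and whose nodes $v$ all satisfy
$N_t(v)\ge k(v)$. A \emph{border node} is a node $u\notin S(t)$ with
$f(u)\in S(t)$. By~\eqref{eq:quota}, and since $G_t$ has at most one
point on $[u,f(u))$, a border node satisfies
\[
  N_t(u)<k(u)\le|G_t\cap B_u|\le N_t(u)+1 .
\]
So $|G_t\cap B_u|=k(u)$, and $G_t$ has a point $x_u$ on $[u,f(u))$.
With $u$ ranging over the border nodes, we define the placement $X(t)$
and its \emph{zone} $Z(t)$ by
\[
  X(t):=\bigcup_u\,(G_t\cap B_u),\qquad
  Z(t):=T\setminus\bigcup_uT_{x_u}.
\]
Then $|X(t)|\le p$, and the nodes in $Z(t)$ are those of $S(t)$.

\begin{lemma}\label{lem:zone}
  Let $t$ be valid.
  \begin{enumerate}[(a)]
  \item A threat missed by $X(t)$ lies inside $Z(t)$ or has weight at
    most $t$.
  \item If $x\in[v,f(v))$ is admissible and $N_t(x)<k(v)$, then
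    $x\notin Z(t)$.
  \item If $t'>t$ is valid, then $Z(t')\subseteq Z(t)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) A missed threat that is not inside $Z(t)$ lies inside a branch at
  some $x_u$. There $X(t)$ agrees with $G_t$.

  (b) We have $N_t(v)\le N_t(x)<k(v)$, so $v\notin S(t)$. If
  $f(v)\notin S(t)$ we are done. Otherwise $v$ is a border node and
  $|G_t\cap B_v|=k(v)>N_t(x)$. So $x_v$ is not strictly below $x$.

  (c) For each border node $u$ of $S(t)$ we have
  $N_{t'}(x_u)\le N_t(x_u)=k(u)-1$. By (b), the connected set $Z(t')$
  avoids all points $x_u$, and it contains $c$.
\end{proof}

Let $\cU(t)$ be the family of all sets $U$ for which some threat
$(y,U)$ lies inside $Z(t)$. The next lemma contains the exchange
argument on which the algorithm rests.

\begin{lemma}\label{lem:exchange}
  Suppose that $W:=\opt(2,p)<2\opt(1,p)$. Then there are a root $c$ and
  a valid $t$ such that, for all $U,U'\in\cU(t)$,
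  \[
    2t\le W,\qquad w(U)+t\le W,\qquad w(U\cup U')\le W.
  \]
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:extra} there are a node $c$ and a placement $X$
  with
  \begin{equation}\label{eq:good}
    |X|\le p,\qquad w_2(X)\le W,\qquad w_1(X\cup\{c\})\le W/2 .
  \end{equation}
  We root $T$ at $c$. Since $W/2<\opt(1,p)$, every placement
  satisfying~\eqref{eq:good} has exactly $p$ points and avoids $c$. Let
  $Z$ be the component of $T\setminus X$ containing $c$. We choose $X$
  subject to~\eqref{eq:good} so that $Z$ contains as few nodes as
  possible.

  We claim that $|X\cap B_u|=k(u)$ for every son $u$ of every node
  $v\in Z$. Proceeding top-down, we may assume that
  $|X\cap T_v^\circ|=k(v)$. Let $s$ be the largest weight of a threat
  inside $T_v^\circ$ missed by $X$, or $0$ if there is none. Such a
  threat avoids $c$, so $s\le W/2$. Lemma~\ref{lem:greedy} gives
  \begin{equation}\label{eq:atleast}
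    |G_s\cap B_u|\le|X\cap B_u|\qquad\text{for every son $u$ of $v$.}
  \end{equation}

  Assume that one of these inequalities is strict. Then
  \[
    X':=(X\setminus T_v)\cup\{v\}\cup(G_s\cap T_v^\circ)
  \]
  has at most $p$ points. A threat missed by $X'$ is of one of two
  kinds. An \emph{inner} threat lies inside $T_v^\circ$ and has weight
  at most $s$. An \emph{outer} threat is disjoint from $T_v$ and is
  also missed by $X$. It follows that $w_1(X'\cup\{c\})\le W/2$. Two
  inner threats together capture at most $2s\le W$, and two outer
  threats at most $w_2(X)\le W$. An inner threat and an outer threat
  $(y,U)$ capture at most $s+w(U)$. But the follower can capture
  $s+w(U)$ against $X$, by combining $(y,U)$ with the threat defining
  $s$ if there is one. So this is at most $W$ as well.

  Thus $X'$ satisfies~\eqref{eq:good}. This is impossible if $v=c$, and
  it contradicts the choice of $X$ otherwise. Hence equality holds
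  in~\eqref{eq:atleast}, and $N_s(v)=k(v)$. Now $s\ge s(v)$ yields
  $|G_s\cap B_u|\le k(u)$, and~\eqref{eq:quota} yields the reverse
  inequality. The claim follows.

  Let $t$ be the largest weight of a threat that is missed by $X$ and
  disjoint from $Z$, or $0$ if there is none. Then $t\le W/2$. As
  $w_1(G_t\cup\{c\})\le t<\opt(1,p)$, we have $|G_t|\ge p$, so $t$ is
  valid.

  Let $x\in X$ be a point with no other point of $X$ above it, say
  $x\in[u,f(u))$. Then $f(u)\in Z$. By the claim $X\cap T_x^\circ$ has
  $k(u)-1$ points, and it hits all $t$-heavy threats inside
  $T_x^\circ$. So $N_t(x)<k(u)$, and $x\notin Z(t)$ by
  Lemma~\ref{lem:zone}(b). Therefore $Z(t)\subseteq Z$. Every threat
  inside $Z(t)$ is thus missed by $X$ and disjoint from the threat
  defining $t$. The remaining two inequalities now follow from
  $w_2(X)\le W$.
\end{proof}

By Lemma~\ref{lem:zone}(a), the placement $X(t)$ is optimal for these
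$c$ and $t$. For the same reason, so is $X(t')$ for every integer $t'$
with $0\le t'\le t$ and $\cU(t')=\cU(t)$. This lets us avoid trying all
values of $t$. Consider the relation
\[
  R(t):=\{\,(u,u')\in S(t)\times S(t)\mid
     d(u,u')<d(u,X(t))+d(u',X(t))\,\}.
\]
For $u\in S(t)$, the number $d(u,X(t))$ is the distance from $u$ to
$T\setminus Z(t)$. By Lemma~\ref{lem:zone}(c), $R(t)$ can only shrink
as $t$ grows. Hence the valid integers split into at most $n^2+1$
intervals on which $R(t)$ is constant.

The relation $R(t)$ determines $\cU(t)$. In the discrete variant its
diagonal gives $S(t)$, and hence $Z(t)$, because $x_u=u$ for all border
nodes. In the absolute variant, a non-empty set $U$ belongs to $\cU(t)$
if and only if $U\subseteq S(t)$ and the open balls with centers
$u\in U$ and radii $d(u,X(t))$ have a common point. By the Helly
property of subtrees this means that the balls intersect pairwise, that
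is, $U\times U\subseteq R(t)$.

The algorithm is now as follows. For each root $c$ it computes the
quotas and the range of valid integers by binary search, using the
routine of Section~\ref{sec:one}. It finds the first element $t$ of
each interval by binary search on $|R(t)|$ and records $X(t)$. Together
with a $(1,p)$-centroid this gives $O(n^3)$ placements, one of which is
optimal.

Finally we evaluate $w_2(X)$ for each of them. The nodes and the
boundary points of the balls with centers $u\in V$ and radii $d(u,X)$
divide $T$ into $O(n^2)$ points and open segments. On each of these the
captured set is constant, so it suffices to try all pairs of admissible
representatives. The total time is polynomial in $n$ and $\log w(T)$.

\begin{theorem}\label{thm:two}
  On trees with integer weights encoded in binary, a discrete or
  absolute $(2,p)$-centroid can be found in polynomial time.\qed
\end{theorem}

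\section{A Matching Hardness Result for $r\ge3$}\label{sec:three}

We fix $r\ge3$ and reduce from 3-SAT. Consider a formula with $N$
variables and $M$ clauses, each consisting of three distinct literals.
One instance will serve for both variants.

The tree has a hub $o$, and the \emph{depth} of a point is its distance
from $o$. All leaves are called \emph{anchors}. The following pieces
are attached to $o$.
\begin{itemize}
\item For each variable $j$, an edge leads to a node $b_j$ at depth
  $2M$. Two paths, called \emph{arms}, start at $b_j$, one for each
  literal $L$ of the variable. The arm of $L$ has a node $x_L$ at depth
  $6M$, nodes $z_{L,i}$ at depth $8M-i$ for $1\le i\le M$, a node $h_L$
  at depth $8M$, and an anchor at depth $16M$.
\item The \emph{clause path} has nodes $y_k$ at depth $2k-1$ for
  $1\le k\le M$, a node $h_0$ at depth $8M$, nodes $s_i$ at depth
  $8M+i$ for $1\le i<M$, and an anchor at depth $16M$.
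\item Each of $N+r$ further paths has a \emph{reserve node} at depth
  $20M$ and an anchor at depth $20M+1$.
\end{itemize}

Let $a_{L,i}$ be $1$ if $L$ occurs in clause $i$ and $0$ otherwise,
with $a_{L,M+1}:=0$. We set
\[
  w(z_{L,i}):=1+a_{L,i}-a_{L,i+1},\qquad w(s_i):=N,
\]
and call these nodes \emph{light}. Their total weight $\beta$ is at
least $2NM$. Both nodes $x_L$ of variable $j$ receive the weight
$\omega_j:=2^{j+1}\beta$. Put
\[
  \Omega:=\sum_{j=1}^N\omega_j,\qquad Q:=\Omega+4\beta,\qquad
  W:=rQ+\Omega+NM+2 .
\]
The node $h_0$ and the reserve nodes have weight $Q$, and the nodes
$h_L$ have weight $Q-\beta$. We call all of these \emph{large}. Anchors
have weight $W+1$, and the remaining nodes have weight zero. Finally,
$p$ is $N$ plus the number of anchors. The instance can be written down
in polynomial time. We show that $\opt(r,p)\le W$ if and only if the
formula is satisfiable.

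The light weights are chosen so that the follower can test a clause.
Let $O$ be a set containing one literal of each variable. Then for
$1\le k\le M$
\begin{equation}\label{eq:clause}
  \sum_{i<k}w(s_i)+\sum_{L\in O}\sum_{i\ge k}w(z_{L,i})
  =NM+\sum_{L\in O}a_{L,k}.
\end{equation}

First assume that the formula has a satisfying assignment. Let $X$
consist of the anchors and the nodes $x_L$ of the true literals, and
let $O$ be the set of false literals. We allow the follower to use
arbitrary points. No anchor can be captured, and the nodes $x_L$
contribute at most $\Omega$.

The node $h_0$ can be captured only from the interior of the clause
path, and a reserve node only from distance less than $1$. If $L$ is
true, $h_L$ can be captured only from points below $x_L$. If $L$ is
false and belongs to variable $j$, then $h_L$ can be captured only from
its own arm, from the open edge between $o$ and $b_j$, or from points
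of depth less than $4M$ on the opposite arm. These sets are pairwise
disjoint. So each follower point captures at most one large node.

If fewer than $r$ large nodes of weight $Q$ are captured, the large
nodes contribute at most $rQ-\beta$, and the total is at most
$rQ+\Omega\le W$. Otherwise the $r$ points capture different large
nodes of weight $Q$. A point that captures a reserve node captures no
light node, because light nodes have an anchor within distance $9M$. At
most one point captures $h_0$. Let $\delta>0$ be its depth on the
clause path. It captures $s_i$ only if $\delta>2i$, and it captures
$z_{L,i}$ only if $L\in O$ and $\delta<2i$. So the light nodes it
captures are among those counted in~\eqref{eq:clause} for
$k:=\min(\lceil\delta/2\rceil,M)$. Clause $k$ has at most two false
literals, so their weight is at most $NM+2$. Hence $w_r(X)\le W$.

Conversely, let $X$ be a set of at most $p$ arbitrary points against
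which no $r$ nodes capture more than $W$. Note that
\begin{equation}\label{eq:gap}
  rQ+\Omega+2\beta>W .
\end{equation}
All anchors belong to $X$, which leaves at most $N$ other points. At
least $r$ reserve nodes are therefore unoccupied. In the strategies
below, every follower facility that we do not mention occupies one of
them and earns $Q$.

For variable $j$ consider the threat formed by $b_j$ and the two nodes
$h_L$ of this variable. Its region consists of the points of depth at
most $14M$ on the two arms. If $X$ missed it, the follower would earn
at least $2(Q-\beta)+(r-1)Q=rQ+\Omega+2\beta$,
contradicting~\eqref{eq:gap}. These $N$ regions are disjoint and
contain no anchor. So $X$ consists of the anchors and exactly one point
$\xi_j$ in each region.

Call $j$ \emph{undecided} if $\xi_j$ has depth less than $6M$.
Otherwise call the arm of $j$ that does not contain $\xi_j$
\emph{open}. The node $y_k$ captures $h_0$ and $s_1,\dots,s_{k-1}$. On
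each open arm it also captures $x_L$ and $z_{L,k},\dots,z_{L,M}$.
Indeed, such a node has some depth $q\le8M-k$ and distance $q+2k-1$
from $y_k$. Its own anchor is at distance $16M-q\ge q+2k$, and every
other point of $X$ is at distance at least $q+2M$.

Suppose that some variable is undecided, and let $j$ be the largest
one. The follower occupies $y_1$ and both nodes $x_L$ of variable $j$.
This is where we need $r\ge3$. Each of these two nodes captures itself
and the node $h_L$ below it. The follower therefore earns at least
\[
  Q+\Bigl(\Omega-\sum_{i\le j}\omega_i\Bigr)
  +2(\omega_j+Q-\beta)+(r-3)Q=rQ+\Omega+2\beta,
\]
where we used $\omega_j-\sum_{i<j}\omega_i=4\beta$. This again
contradicts~\eqref{eq:gap}.

So every variable has an open arm. Let $O$ be the set of their
literals, and declare these literals false. By~\eqref{eq:clause}, a
follower occupying $y_k$ earns at least
$rQ+\Omega+NM+\sum_{L\in O}a_{L,k}$. As this is at most $W$, every
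clause contains a true literal.

\begin{theorem}\label{thm:three}
  For every fixed $r\ge3$, the discrete and the absolute
  $(r,p)$-centroid problem are NP-hard on trees with weights encoded in
  binary.\qed
\end{theorem}

\section{Implications for Unbounded $r$}\label{sec:many}

The weights $\omega_j$ grow exponentially only because three facilities
can exploit just one undecided variable. Now take $r:=2N+1$ and
$\omega_j:=4\beta$ for all $j$, and define $\Omega$, $Q$ and $W$ as
before. If the set $J$ of undecided variables is not empty, the
follower occupies $y_1$ and both nodes $x_L$ of \emph{every} variable
in $J$. This earns at least
\[
  Q+(\Omega-4\beta|J|)+2|J|(4\beta+Q-\beta)+(r-1-2|J|)Q
  =rQ+\Omega+2\beta|J|>W.
\]
The rest of the proof is unchanged. All weights and lengths are now
polynomially bounded integers, and so is the optimum.

\begin{corollary}\label{cor:strong}
  If $r$ is part of the input, the discrete and the absolute
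  $(r,p)$-centroid problem on trees are strongly NP-hard. They have no
  fully polynomial-time approximation scheme unless
  $\mathrm{P}=\mathrm{NP}$.\qed
\end{corollary}

This hardness depends on the leader's budget being exact. Applying
Lemma~\ref{lem:extra} to an $(r,p)$-centroid gives
$r\cdot\opt(1,p+r-1)\le\opt(r,p)$. Since $w_r(X)\le r\,w_1(X)$ for
every $X$, a $(1,p+r-1)$-centroid loses at most $\opt(r,p)$ to $r$
follower facilities. It can be computed by Theorem~\ref{thm:one}.

\begin{corollary}
  Given a tree with integer weights and any $r$ and $p$, a placement
  $X$ with $|X|\le p+r-1$ and $w_r(X)\le\opt(r,p)$ can be found in time
  $O(n\log n\log w(T))$, in either variant.\qed
\end{corollary}

\section{Concluding Remarks}

Unless $\mathrm{P}=\mathrm{NP}$, the $(r,p)$-centroid problem on trees
with fixed $r$ is polynomial exactly for $r\le2$. For $r=1$, our time
bound for the leader's problem exceeds the known bound for the
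follower's problem only by the factor $\log w(T)$ of a binary search.

We do not know whether this factor can be replaced by a polylogarithmic
function of $n$, and we have not tried to optimize the running time for
$r=2$. Our hardness proof for fixed $r\ge3$ uses exponentially large
weights. It remains open whether there is a pseudo-polynomial algorithm
for every fixed $r$.

\end{document}
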